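\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sA}{\mathsf A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title[Convergence of neural projected dynamics]{Convergence analysis of neural network projected schemes with moving biases for one dimensional Wasserstein gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zuo, Zhao, Liu, Osher and Li approximate one dimensional Wasserstein gradient flows by the natural gradient flow of a two-layer ReLU network. They prove second-order consistency, assuming that the biases stay finely spaced. We prove convergence of this scheme, with weights and biases both evolving, with no regularization and no assumption on the numerical trajectory. The result covers smooth positive solutions of nonlinear aggregation-diffusion equations on an interval. It requires a strictly convex Lagrangian map, which an explicit choice of reference density always provides. For a large number $N$ of neurons, the scheme exists on any given time interval, all gaps between biases are of order $N^{-1}$, and the Wasserstein error is of exact order $N^{-2}$. The distribution of the biases converges to the solution of an explicit linear Fokker--Planck equation. With diffusion, the velocity of the scheme is in general only first-order accurate.
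\end{abstract}
\maketitle

\section{Introduction}

Many models of diffusion and aggregation are gradient flows of a free energy in the Wasserstein space \cite{AGS,Otto}. In Lagrangian coordinates they become $L^2$ gradient flows of a transport map. Restricting this map to a neural network gives an ordinary differential equation for the parameters, known as the Wasserstein natural gradient flow or the neural projected dynamics \cite{LM,LLZZ}.

Zuo, Zhao, Liu, Osher and Li \cite{Z} studied these dynamics in one dimension, for two-layer ReLU networks with nonnegative weights. Their main theorem \cite[Theorem 3]{Z} is a consistency estimate. If all gaps between the biases are smaller than $\Delta b$, then a velocity field with bounded second derivative lies within $O(\Delta b^2)$ of the tangent space of the network. Two obstacles separate this from convergence. First, the biases are unknowns of the scheme. They might spread out or collide, or a weight might vanish, and in the last two cases the metric becomes singular. Collisions are considered in \cite[Proposition 7]{Z} only for the heat flow with frozen weights. Second, the density generated by the network has jumps. With diffusion, the Wasserstein gradient at this density is not a function, so the consistency estimate does not apply to it. This leaves the following questions. \emph{Does the scheme with moving weights and biases exist up to a given time? Does it converge at second order? Where do the biases go?}

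We answer these questions for smooth positive solutions on an interval. Theorem \ref{thm:main} shows that, for large $N$, the scheme with $N$ neurons does not degenerate and its density $p_N$ satisfies
\[
cN^{-2}\le \mathcal W_2\big(p_N(t),p(t)\big)\le CN^{-2},\qquad 0\le t\le t_*.
\]
The mesh condition of \cite{Z} is now a conclusion, and the biases follow the quantiles of the solution of a linear Fokker--Planck equation. We assume that the exact Lagrangian map is strictly convex. Convexity is necessary for networks with nonnegative weights, and Proposition \ref{prop:ref} shows that strict convexity can always be arranged through the reference density. With diffusion, the velocity error is of exact order $N^{-1}$ whenever the biases move in the limit. Thus the rate $N^{-2}$ cannot be obtained by integrating the norm of the velocity error.

Error bounds for related schemes are usually expressed through a projection residual \cite{LLZZ,GMPR} or through approximation and optimization errors \cite{LL}. Singular metrics are usually handled by modifying the dynamics \cite{FLLN,RP}. Lagrangian schemes on a fixed mass grid are analyzed in \cite{MO}, for example.

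The closest earlier work concerns the moving finite element method of Miller and Miller \cite{MM}. In view of the variational derivation in \cite{Xu}, the scheme of \cite{Z} is that method, applied to the Lagrangian equation and stripped of its penalty terms. Dupont \cite{Dupont} proved convergence of a penalized version for smooth solutions of parabolic problems. Jimack \cite{Jimack} and Xu \cite{Xu} analyzed its steady states. Bank and Metti \cite{BM} proved quasi-optimal estimates on moving meshes under hypotheses on the mesh motion. The cellwise structure that we use goes back to Wathen and Baines \cite{WB}. Limiting equations for the nodes were derived by asymptotic expansion for model problems in \cite{TS,ZB}, and our equation for the biases is a weighted quasilinear version of these. To our knowledge, neither the convergence of the nodes to such a limit nor the resulting a priori error bound has been proved for the unpenalized method with diffusion. The new ingredient is a joint energy estimate for the solution and the mesh. We combine it with a continuation argument in the manner of Strang \cite{Strang} and a standard Galerkin estimate.

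Section \ref{sec:2} recalls the Lagrangian formulation, and Section \ref{sec:3} defines the scheme. Section \ref{sec:4} contains the analysis. Examples are given in Section \ref{sec:5}, and the scope of the result is discussed in Section \ref{sec:6}.

\section{Review of Wasserstein gradient flows in Lagrangian coordinates}\label{sec:2}

\subsection{Energies and gradient flows}
Let $V,W\in C^\infty(\mathbb R)$ with $W$ even. We consider the energy
\[
\mathcal F(p)=\int_\Omega \big(U(p)+Vp\big)\,dx+\frac12\iint_{\Omega\times\Omega}W(x-x')p(x)p(x')\,dx\,dx'
\]
and its Wasserstein gradient flow
\begin{equation}\label{eq:wgf}
\partial_tp=\partial_x\big(p\,\partial_x(U'(p)+V+W*p)\big),\qquad 0\le t\le t_*.
\end{equation}
In the \emph{diffusive case}, $U\in C^\infty(0,\infty)$, $U''>0$, and $\Omega=[0,1]$ with no-flux boundary conditions. In the \emph{transport case}, $U=0$ and $\Omega=\mathbb R$.

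\subsection{Lagrangian coordinates}
Let $\rho$ be a smooth positive reference density on $Z=[0,1]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$. Let $T(t,\cdot)$ be the increasing map that pushes $\rho$ forward to $p(t,\cdot)$, so that $p(t,T)T_z=\rho$. For increasing maps, the quadratic Wasserstein distance is $\mathcal W_2(f_\#\rho,T_\#\rho)=\|f-T\|_\rho$. Put
\begin{gather*}
L(z,s)=sU\big(\rho(z)/s\big),\qquad \Phi_f(x)=V'(x)+\int_ZW'(x-f(\zeta))\rho(\zeta)\,d\zeta,\\
A(z,s)=\frac{L_{ss}(z,s)}{\rho(z)},\qquad g_f(z,x,s)=\frac{L_{sz}(z,s)}{\rho(z)}-\Phi_f(x).
\end{gather*}
Then \eqref{eq:wgf} becomes
\begin{equation}\label{eq:lag}
T_t=\frac1\rho\,\partial_z\big[L_s(z,T_z)\big]-\Phi_T(T)=A(z,T_z)T_{zz}+g_T(z,T,T_z).
\end{equation}
In the diffusive case $A>0$, $T(t,0)=0$ and $T(t,1)=1$.

\begin{assumption}\label{ass}
The map $T$ is smooth on $[0,t_*]\times Z$, with $T_z>0$ and $T_{zz}>0$.
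\end{assumption}

The reference density is chosen by the user, so the last inequality places no restriction on $p$.

\begin{proposition}[Choice of the reference density]\label{prop:ref}
Suppose that $p(t,\cdot)$ is supported on a compact interval, equal to $\Omega$ in the diffusive case, and that $p$ is smooth in $(t,x)$ and positive up to the end points. Let $K>\max\{0,\sup p_x/p^2\}$. Then Assumption \ref{ass} holds for
\[
\rho(z)=\frac{1-e^{-K}}{K\,\big(1-(1-e^{-K})z\big)}.
\]
\end{proposition}

\begin{proof}
This density has mass one and satisfies $\rho'=K\rho^2$. The map $T$ solves $T_z=\rho/p(t,T)$, so it is smooth and increasing. Differentiating gives $T_{zz}=(\rho^2/p)(K-p_x/p^2)>0$.
\end{proof}

Assumption \ref{ass} is in force from now on. We write $\kappa=T_{zz}$ and $\sA(t,z)=A(z,T_z(t,z))$.

\section{Neural projected Wasserstein gradient flows}\label{sec:3}

\subsection{Neural mapping functions}
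With $\sigma(z)=\max\{z,0\}$, consider
\begin{equation}\label{eq:net}
f(\theta,z)=a_*+a_0z+\sum_{i=1}^{N-1}a_i\sigma(z-b_i),\qquad 0=b_0<b_1<\dots<b_N=1.
\end{equation}
The term $a_0z$ is a neuron whose bias is fixed at the left end of $Z$. The factor $1/N$ of \cite{Z} is absorbed in the weights, which does not affect the dynamics. In the transport case $a_*$ and $a_0$ are free parameters. In the diffusive case they are determined by $f(\theta,0)=0$ and $f(\theta,1)=1$. Let $\Theta$ be the open set of parameters with strictly ordered biases and $a_0,\dots,a_{N-1}>0$. All these maps are convex, so they can converge to $T$ only if $T_{zz}\ge0$.

The cell $I_j=(b_{j-1},b_j)$, $1\le j\le N$, has length $h_j$, midpoint $z_j$ and end points $z_j^\pm=z_j\pm h_j/2$. The slope of $f$ on $I_j$ is $s_j$, so that $a_i=s_{i+1}-s_i$. We put $\bar h_i=(h_i+h_{i+1})/2$. The hat function at $b_i$ is $\varphi_i$, and $\cI$ denotes piecewise affine interpolation at the current points $b_0,\dots,b_N$.

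\subsection{Neural mapping dynamics}
The scheme of \cite{Z} is
\begin{equation}\label{eq:scheme}
G_{\mathrm W}(\theta)\dot\theta=-\nabla_\theta F(\theta),\qquad G_{\mathrm W}=\int_Z\nabla_\theta f\,\nabla_\theta f^{\mathsf T}\rho\,dz,\qquad F(\theta)=\mathcal F\big(f(\theta,\cdot)_\#\rho\big).
\end{equation}
We write $f=f(\theta(t),z)$, $p_N=f_\#\rho$ and $e=f-T$. The velocity $w=f_t$ is affine on each cell. Its limits $w_j^\pm$ at $z_j^\pm$ from inside $I_j$ satisfy
\begin{equation}\label{eq:kin}
h_j\dot s_j=w_j^+-w_j^-,\qquad a_i\dot b_i=w_i^+-w_{i+1}^-.
\end{equation}
Hence $w$ determines $\dot\theta$, and $G_{\mathrm W}$ is positive definite on $\Theta$. By a dimension count, the tangent space consists of all functions that are affine on each cell, possibly discontinuous, and, in the diffusive case, zero at $0$ and $1$. Both $G_{\mathrm W}$ and $F$ are smooth on $\Theta$. So \eqref{eq:scheme} has a unique solution, which continues as long as it stays in a compact subset of $\Theta$.

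To initialize, fix any smooth positive probability density $n_0$ on $Z$ and set
\begin{equation}\label{eq:init}
\int_0^{b_i(0)}n_0\,dz=\frac iN,\qquad f(\theta(0),\cdot)=\cI T(0,\cdot).
\end{equation}
The choice $n_0=1$ gives equally spaced biases. Throughout, $\delta=1/N$. The positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\mathcal F,\rho,T,n_0$ and $t_*$.

\section{Numerical analysis of the neural projected dynamics}\label{sec:4}

Sections \ref{sec:formula}--\ref{sec:exist} treat the diffusive case. We compute the velocity of the scheme, identify the limiting motion of the biases, expand the scheme around that motion, and prove stability. Section \ref{sec:transport} treats the transport case, and Section \ref{sec:conv} contains the convergence theorem.

\subsection{Analytic formula for the projected velocity}\label{sec:formula}

\begin{proposition}[Cellwise form of the scheme]\label{prop:cell}
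Put $k_j^-=a_{j-1}/h_j$ for $j>1$ and $k_j^+=a_j/h_j$ for $j<N$. For $1<j<N$ and every affine $\chi$,
\begin{equation}\label{eq:cell}
\frac1{h_j}\int_{I_j}\big(w-g_f(z,f,s_j)\big)\chi\rho\,dz=\sum_\pm\chi(z_j^\pm)\,k_j^\pm\int_0^1(1-r)L_{ss}\big(z_j^\pm,s_j\pm rh_jk_j^\pm\big)\,dr.
\end{equation}
For $j=1$ and $j=N$, the same holds for those $\chi$ that vanish at the outer end point.
\end{proposition}

\begin{proof}
A variation $\theta'$ of the parameters produces a tangent vector $\chi$ with jumps $[\chi]_i=-a_ib_i'$. The internal energy is $\sum_j\int_{I_j}L(z,s_j)\,dz$. Differentiating it, we see that \eqref{eq:scheme} is equivalent to
\begin{equation}\label{eq:weak}
\int_Z\big(w+\Phi_f(f)\big)\chi\rho\,dz+\sum_j\int_{I_j}L_s(z,s_j)\chi_z\,dz+\sum_i\mu_i[\chi]_i=0
\end{equation}
for all tangent vectors $\chi$, where $\mu_i=(L(b_i,s_{i+1})-L(b_i,s_i))/a_i$. Take $\chi$ supported in one cell and integrate by parts. This leaves on the right-hand side
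\[
\big(\mu_j-L_s(b_j,s_j)\big)\chi(z_j^+)+\big(L_s(b_{j-1},s_j)-\mu_{j-1}\big)\chi(z_j^-).
\]
Taylor's formula with integral remainder gives \eqref{eq:cell}.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $s_j$ range over a compact subset of $(0,\infty)$, let $k_j^\pm$ and $k$ be arbitrary numbers in a bounded set, and let $h_j$ be small. The affine function $w$ that solves \eqref{eq:cell} for all affine $\chi$ satisfies
\[
w_j^\pm=g_f+A\,(2k_j^\pm-k_j^\mp)\pm\frac{h_j}2B_f+O\big(h_j^2+h_j|k_j^+-k|+h_j|k_j^--k|\big).
\]
Here the coefficients are evaluated at $(z,x,s)=(z_j,f(z_j),s_j)$, and
\[
B_f(z,x,s,k)=\partial_zg_f+s\,\partial_xg_f+\big(2A\rho'/\rho+3A_z\big)k+2A_sk^2.
\]
\end{lemma}

\begin{proof}
Write $h=h_j$, $z=z_j+h\tau$ with $|\tau|\le\frac12$, and $w=\alpha_0+\alpha_1\tau$. Testing with $1$ and $\tau$ gives a $2\times2$ linear system. It is uniformly invertible, and its coefficients are smooth in $(h,k_j^-,k_j^+)$ with bounded derivatives, up to $h=0$. At $h=0$ its solution is
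\[
\alpha_0=g_f+\tfrac12A(k_j^++k_j^-),\qquad \alpha_1=3A(k_j^+-k_j^-),
\]
which gives the leading term. The coefficient of $h$ is Lipschitz in $k_j^\pm$, so it suffices to compute it for $k_j^\pm=k$. Then $\alpha_1=O(h)$, and up to $O(h^2)$ the two equations are
\begin{gather*}
\rho(\alpha_0-g_f)=kL_{ss},\\
\tfrac1{12}\Big[\rho\big(\alpha_1-h(\partial_zg_f+s\,\partial_xg_f)\big)+h\rho'(\alpha_0-g_f)\Big]=h\big(\tfrac14kL_{ssz}+\tfrac16k^2L_{sss}\big).
\end{gather*}
Since $L_{ss}=\rho A$, we get $\alpha_0=g_f+Ak+O(h^2)$ and $\alpha_1=hB_f+O(h^2)$.
\end{proof}

\subsection{The limiting equation for the biases}
Define $m=(\rho\,\sA\,\kappa^2)^{1/3}$, and let $n$ solve
\begin{equation}\label{eq:n}
\partial_tn+\partial_z(n\beta)=0,\qquad \beta=-3\sA\,\partial_z\log\frac nm,\qquad \beta|_{z=0,1}=0,\qquad n(0,\cdot)=n_0.
\end{equation}
This is a linear Fokker--Planck equation, because $n\beta=-3\sA m\,\partial_z(n/m)$. The field $\beta$ is chosen so that
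\begin{equation}\label{eq:key}
B_T(z,T,T_z,\kappa)+3\sA\Big(\kappa_z-\kappa\frac{n_z}n\Big)=T_{tz}+\kappa\beta.
\end{equation}
Indeed, $\partial_sg_T=A_z+A\rho'/\rho$, and \eqref{eq:key} is the sum of the identities
\begin{align*}
T_{tz}&=\sA\kappa_z+(A_z+A_s\kappa)\kappa+\partial_zg_T+T_z\partial_xg_T+(A_z+\sA\rho'/\rho)\kappa,\\
\kappa\beta&=2\sA\kappa_z+(A_z+A_s\kappa)\kappa+\sA\kappa\rho'/\rho-3\sA\kappa n_z/n.
\end{align*}
We do not require $n_0$ to satisfy the boundary condition. The following regularity is enough.

\begin{lemma}\label{lem:n}
Problem \eqref{eq:n} has a unique solution that is continuous on $[0,t_*]\times Z$ and smooth for $t>0$. It has mass one, and
\[
c\le n\le C,\qquad |n_z|\le C,\qquad \int_0^{t_*}\Gamma^2\,dt\le C,\quad\text{where }\ \Gamma(t)=1+\|n_{zz}(t)\|_{L^2}.
\]
\end{lemma}

\begin{proof}
The ratio $r=n/m$ solves $r_t=3\sA r_{zz}+c_1r_z+c_0r$, with smooth coefficients and Neumann conditions. Approximate $r(0,\cdot)$ uniformly by smooth functions that are constant near the end points and have uniformly bounded derivatives. For such data there is a classical solution, smooth for $t>0$ \cite[Chapter IV]{LSU}. The maximum principle gives $c\le r\le C$. The derivative $r_z$ solves a linear parabolic equation with bounded source and zero boundary values, so $|r_z|\le C$. Multiplying the equation by $r_{zz}$ and integrating gives $\iint r_{zz}^2\le C$. The approximations converge uniformly by the maximum principle, and smoothly for $t>0$ by the Schauder estimates. The bounds pass to the limit. Uniqueness follows from the maximum principle, and mass is conserved by the boundary condition.
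\end{proof}

\subsection{Truncation error analysis on the moving mesh}
Vectors are indexed by cells $1\le j\le N$ or by nodes $0\le i\le N$. For both kinds we use $\langle u,u'\rangle=\delta\sum u_lu_l'$ and the corresponding norm $\|\cdot\|$. Unless stated otherwise, a function of $z$ is evaluated at $z_j$ in a cell vector and at $b_i$ in a node vector. For a node vector $Y$ put
\[
Y_j^-=Y_{j-1},\qquad Y_j^+=Y_j,\qquad (\nabla Y)_j=\frac{Y_j^+-Y_j^-}\delta,\qquad (MY)_j=\frac{Y_j^++Y_j^-}2.
\]
For a cell vector $u$ put $(M^*u)_i=(u_i+u_{i+1})/2$ at interior nodes and $(M^*u)_0=(M^*u)_N=0$.

The errors in the slopes, the mesh and the weights are measured by
\[
y_j=(f-\cI T)_z\big|_{I_j},\qquad \eta_j=\frac1\delta\int_{I_j}n\,dz-1,\qquad X_i=\frac{y_{i+1}-y_i}{\kappa(b_i)\bar h_i}\quad(0<i<N).
\]
The variable $X$ does not satisfy a homogeneous boundary condition, so we replace it by a normalized velocity error. Define
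\[
\Psi(t,z,\epsilon,y,X)=\frac{A(z,T_z+y)\,\kappa\,(1+X)+g_f(z,T+\epsilon,T_z+y)-T_t}{\sA\kappa}
\]
and
\begin{equation}\label{eq:Y}
Y_i=\Psi\big(t,b_i,e(b_i),y_i,X_i\big)\quad(0<i<N),\qquad Y_0=Y_N=0.
\end{equation}
The function $\Psi$ is affine in $X$, with slope $1+O(|y|)$. We set $y_0=y_1$ and define $X_0,X_N$ so that the first formula in \eqref{eq:Y} also holds for $i=0,N$.

If $f$ is replaced by $T$, then $\Psi$ vanishes at $\epsilon=y=X=0$ for all $(t,z)$, by \eqref{eq:lag}. Moreover, $\Phi_f-\Phi_T$ and its $x$-derivatives are $O(\|e\|_\infty)$, and its $t$-derivative is $O(\|e\|_\infty+\|e_t\|_\rho)$. For small $\epsilon,y,X$ we therefore have
\begin{equation}\label{eq:Psi}
\begin{gathered}
|\Psi|+|\Psi_z|\le C\big(|\epsilon|+|y|+|X|+\|e\|_\infty\big),\qquad |\Psi_\epsilon|+|\Psi_y|\le C,\\
|\Psi_t|\le C\big(|\epsilon|+|y|+|X|+\|e\|_\infty+\|e_t\|_\rho\big).
\end{gathered}
\end{equation}

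Let $u=\nabla Y$, and let $v_i=(\eta_{i+1}-\eta_i)/\delta$ for $0<i<N$, with $v_0=v_N=0$. Set
\[
\cN^2=\|y\|^2+\|\eta\|^2+\|Y\|^2,\qquad \cD^2=\|u\|^2+\|v\|^2,\qquad \cS=\cN+\delta\Gamma+\delta^{1/4}\cD.
\]
We work for small $\delta$ under the provisional bound
\begin{equation}\label{eq:boot}
\cN\le\delta^{3/4},
\end{equation}
which is removed in Proposition \ref{prop:stab}. It implies that all entries of $y,\eta,Y$ are at most $\delta^{1/4}$ in modulus. Hence
\begin{equation}\label{eq:h}
n(z)h_j=\delta\big(1+O(|\eta_j|+\delta)\big)\quad(z\in\bar I_j),\qquad \|e\|_\infty\le C(\|y\|+\delta^2).
\end{equation}
By \eqref{eq:Psi} at $X=0$, we have $|X_i|\le C(|Y_i|+|y_i|+\|e\|_\infty)$. Since $\max|y_j|\le\|y\|+C\|X\|$, it follows that
\begin{equation}\label{eq:X}
\max_i|X_i|\le C\delta^{1/4},\qquad \|X\|+\max_j|y_j|\le C(\cN+\delta^2).
\end{equation}
The weights of $\cI T$ are $\int\kappa\varphi_i\,dz$. So for $0<i<N$,
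\begin{equation}\label{eq:a}
a_i=\kappa\bar h_i(1+X_i)+\tfrac16\kappa_z(h_{i+1}^2-h_i^2)+O(\delta^3).
\end{equation}
Thus $h_j$ and $a_1,\dots,a_{N-1}$ lie between $c\delta$ and $C\delta$, and $c\le s_j\le C$. In particular, \eqref{eq:boot} confines $\theta$ to a compact subset of $\Theta$.

The symbol $\cR$ denotes any vector with $\|\cR\|\le C\cS$. Put $\gamma_j=1+\delta^{-1}\int_{I_j}|n_{zz}|\,dz$, so that $\|\gamma\|\le C\Gamma$. The vectors
\[
y,\quad \eta,\quad X,\quad Y,\quad \delta\gamma,\quad \delta^{1/4}u,\quad \delta^{1/4}v,
\]
and the constant vectors $\delta$ and $\|e\|_\infty$, are of this type. So are their index shifts and their products with uniformly bounded vectors. Note also that $n_z$ and $\beta$ are bounded and vary by $O(\delta\gamma_j)$ on $I_j$.

\begin{proposition}[Error equations]\label{prop:err}
Let $\Lambda=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$ act on cell vectors, and put
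\begin{equation}\label{eq:xiq}
\xi=u+Mv,\qquad q=v+2M^*\Lambda\xi.
\end{equation}
At every $t>0$ at which \eqref{eq:boot} holds,
\begin{equation}\label{eq:err}
\dot b=\beta+\sA n\,q+\cR,\qquad \dot y=\sA\kappa n\,(3\Lambda\xi-Mq)+\cR.
\end{equation}
Moreover, $\nabla X=u+\cR$, $w_j^\pm-T_t(z_j^\pm)=\cR$, and $\|e_t\|_\rho\le C\cS$.
\end{proposition}

\begin{proof}
\emph{Step 1: the mesh.} Taylor expansion at $b_i$ gives
\begin{align*}
\delta^2v_i&=\int_{I_{i+1}}n\,dz-\int_{I_i}n\,dz\\
&=n\,(h_{i+1}-h_i)+\tfrac12n_z(h_i^2+h_{i+1}^2)+O\big(\delta^3(\gamma_i+\gamma_{i+1})\big).
\end{align*}
The last two terms together are also $O(\delta^2)$, because $|n_z|\le C$. With \eqref{eq:h}, we obtain for $h\in\{h_i,h_{i+1}\}$
\begin{equation}\label{eq:dh}
\frac{h_{i+1}-h_i}{h^2}=nv_i-\frac{n_z}n+\cR,\qquad |h_{i+1}-h_i|\le C\delta^2(1+|v_i|).
\end{equation}
In particular, the last two terms of \eqref{eq:a} are $\delta^2\cR$. If $b_i=z_j^\pm$, then $\bar h_i/h_j=1\pm(h_{i+1}-h_i)/(2h_j)$. Divide \eqref{eq:a} by $h_j$ and move the coefficients to $z_j$. This gives
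\begin{equation}\label{eq:k}
k_j^\pm=\kappa(1+X_j^\pm)\pm\frac{h_j}2\Big(\kappa_z-\kappa\frac{n_z}n\Big)\pm\frac\delta2\kappa v_j^\pm+\delta\cR.
\end{equation}
We define the two missing values $k_1^-$ and $k_N^+$ by \eqref{eq:k} without the remainder. All $k_j^\pm$ are bounded, and $k_j^\pm-\kappa=\cR$.

\emph{Step 2: the velocity.} Let $b_i=z_j^\pm$. Then $|y_j-y_i|\le C\delta|X_i|$ and $|e(z_j)-e(b_i)|\le C\delta(|y_j|+\delta)$. By \eqref{eq:Psi},
\begin{equation}\label{eq:shift}
\Psi\big(t,z_j,e(z_j),y_j,X_j^\pm\big)=Y_j^\pm+\delta\cR.
\end{equation}
Subtracting these two identities gives $\nabla X=u+\cR$.

On each cell, let $\tilde w$ solve \eqref{eq:cell} for all affine $\chi$. Thus $\tilde w=w$ except on $I_1$ and $I_N$. Apply Lemma \ref{lem:exp} with $k=\kappa(z_j)$, and insert \eqref{eq:k} and $s_j=T_z(z_j)+y_j+O(\delta^2)$. Since $\Psi$ is affine in $X$, \eqref{eq:shift} shows that
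\[
g_f+A\kappa\,(1+2X_j^\pm-X_j^\mp)=T_t+\sA\kappa\,(2Y_j^\pm-Y_j^\mp)+\delta\cR.
\]
The other terms carry a factor $h_j$ or $\delta$. In them we may replace $A$ by $\sA$ and $B_f$ by $B_T(z,T,T_z,\kappa)$, at the cost of $\delta\cR$. By \eqref{eq:key} they add up to
\[
\pm\frac{h_j}2(T_{tz}+\kappa\beta)\pm\frac\delta2\sA\kappa\,(2v_j^\pm+v_j^\mp)+\delta\cR.
\]
Therefore
\begin{equation}\label{eq:wt}
\tilde w_j^\pm=T_t(z_j^\pm)\pm\frac{h_j}2\kappa\beta+\sA\kappa\Big[Y_j^\pm\pm\delta\big(\xi_j+\tfrac12v_j^\pm\big)\Big]+\delta\cR.
\end{equation}

\emph{Step 3: the boundary cells.} The quantities $T_t,\beta,Y,v$ vanish at $z=0$, so $\tilde w_1^-=-\delta\sA\kappa\xi_1+\delta\cR$. On $I_1$, the affine function $w-\tilde w$ is orthogonal to $z$ in $L^2(\rho)$ and equals $-\tilde w_1^-$ at $0$. Hence
\[
w_1^+=\tilde w_1^++\big(\tfrac12+O(\delta)\big)\tilde w_1^-,\qquad w_1^-=0.
\]
In the same way $\tilde w_N^+=\delta\sA\kappa\xi_N+\delta\cR$, $w_N^-=\tilde w_N^-+(\frac12+O(\delta))\tilde w_N^+$ and $w_N^+=0$. Together with \eqref{eq:wt}, this gives
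\begin{equation}\label{eq:w}
w_j^\pm=T_t(z_j^\pm)\pm\frac{h_j}2\kappa\beta+\sA\kappa\Big[Y_j^\pm\pm\delta\big((\Lambda\xi)_j+\tfrac12v_j^\pm\big)\Big]+\delta\cR
\end{equation}
whenever $z_j^\pm\notin\{0,1\}$. For every $j$ it gives
\begin{equation}\label{eq:inc}
w_j^+-w_j^-=T_t(z_j^+)-T_t(z_j^-)+h_j\kappa\beta+3\delta\sA\kappa(\Lambda\xi)_j+\delta\cR.
\end{equation}
In both formulas, $\kappa\beta$ and $\sA\kappa$ may be evaluated anywhere in $\bar I_j$. We read off $w_j^\pm-T_t(z_j^\pm)=\cR$. Since $e_t$ is affine on each cell up to $O(\delta^2)$, also $\|e_t\|_\rho\le C\cS$.

\emph{Step 4: the parameters.} Insert \eqref{eq:w} in \eqref{eq:kin}, with coefficients evaluated at $b_i$. The terms with $T_t$ and $Y_i$ cancel, and
\[
a_i\dot b_i=\bar h_i\kappa\beta+\delta\sA\kappa q_i+\delta\cR.
\]
Dividing by $a_i=\kappa\bar h_i(1+X_i+O(\delta))$ and using \eqref{eq:h} gives the first equation in \eqref{eq:err}. It holds trivially for $i=0,N$. The slope $\hat s_j$ of $\cI T$ satisfies
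\[
h_j\frac{d\hat s_j}{dt}=T_t(b_j)-T_t(b_{j-1})+\big(T_z(b_j)-\hat s_j\big)\dot b_j+\big(\hat s_j-T_z(b_{j-1})\big)\dot b_{j-1}.
\]
The coefficients of $\dot b_j$ and $\dot b_{j-1}$ both equal $\kappa h_j/2+O(\delta^2)$. So the last two terms add up to $h_j\kappa(\beta+\sA n(Mq)_j)+\delta\cR$. Subtracting from \eqref{eq:inc} and dividing by $h_j$ gives the second equation in \eqref{eq:err}.
\end{proof}

\subsection{Stability and existence up to the final time}\label{sec:exist}
The two equations in \eqref{eq:err} are coupled at the highest order. The next lemma shows that the coupled system is dissipative, including at the boundary cells.

\begin{lemma}\label{lem:Q}
Let $u$ be any cell vector and $v$ any node vector with $v_0=v_N=0$. Define $\xi$ and $q$ by \eqref{eq:xiq}. Then
\[
Q(u,v):=\langle u,3\Lambda\xi-Mq\rangle+\langle v,q\rangle\ge\tfrac13\big(\|u\|^2+\|v\|^2\big).
\]
\end{lemma}

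\begin{proof}
The operators $M$ and $M^*$ are adjoint on node vectors that vanish at both ends. Substituting $q$ and using $Mv=\xi-u$, we get
\[
Q=\|v\|^2+\|u\|^2+2\langle\xi,\Lambda\xi\rangle-\langle u,(1-\Lambda)\xi\rangle-2\langle M^*u,M^*\Lambda\xi\rangle.
\]
By convexity of the square, $\|M^*u\|^2\le\langle u,\Lambda u\rangle$ for every cell vector. So $2\langle M^*u,M^*\Lambda\xi\rangle\le\langle u,\Lambda u\rangle+\langle\xi,\Lambda^3\xi\rangle$, and
\[
Q\ge\|v\|^2+\delta\sum_j\Big[(2\Lambda_j-\Lambda_j^3)\xi_j^2+(1-\Lambda_j)(u_j^2-u_j\xi_j)\Big].
\]
The bracket equals $\xi_j^2$ if $\Lambda_j=1$, and $\frac34\xi_j^2+\frac12(u_j-\frac12\xi_j)^2$ if $\Lambda_j=\frac12$. Hence $Q\ge\|v\|^2+\frac34\|\xi\|^2$. It remains to note that $\|u\|^2\le2\|\xi\|^2+2\|v\|^2$.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
For large $N$, the solution of \eqref{eq:scheme}, \eqref{eq:init} exists in $\Theta$ on $[0,t_*]$, and
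\begin{equation}\label{eq:stab}
\sup_{0\le t\le t_*}\cN^2+\int_0^{t_*}(\cD^2+\cS^2)\,dt\le C\delta^2.
\end{equation}
\end{proposition}

\begin{proof}
Initially $y=\eta=0$, so $\cN(0)\le C\delta^2$ by \eqref{eq:Psi}. Consider the maximal interval starting at $0$ on which the solution exists and \eqref{eq:boot} holds. There $\cN^2$ is continuous, and it is differentiable for $t>0$. Let $\mathcal E$ denote any quantity bounded in modulus by $C\cS(\cD+\cS)$.

\emph{Step 1: slopes and mesh.} By \eqref{eq:err}, $\|\dot y\|\le C(\cD+\cS)$, so $\frac d{dt}\|y\|^2=\mathcal E$. By \eqref{eq:n}, $\dot\eta=\nabla\big(n(\dot b-\beta)\big)$, and $\dot b-\beta$ vanishes at both end nodes. Summation by parts gives
\begin{equation}\label{eq:en1}
\frac12\frac d{dt}\|\eta\|^2=-\langle v,n(\dot b-\beta)\rangle=-\langle\sA n^2v,q\rangle+\mathcal E.
\end{equation}

\emph{Step 2: the equation for $Y$.} By \eqref{eq:err}, if a vector of type $\cR$ has entries $O(\delta^{1/4})$, then its product with $\dot b$ is again of type $\cR$. In particular,
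\[
\frac d{dt}e(t,b_i)=w_i^+-T_t(b_i)+\big(s_i-T_z(b_i)\big)\dot b_i=\cR.
\]
Differentiate \eqref{eq:Y}, using \eqref{eq:Psi}, the bound $\|e_t\|_\rho\le C\cS$, and $\frac d{dt}\bar h_i=(M\dot b)_{i+1}-(M\dot b)_i$. For $0<i<N$ we obtain
\begin{equation}\label{eq:Ydot}
\dot Y_i=\omega_i\frac{\dot y_{i+1}-\dot y_i}\delta-\omega_i\kappa X_i\frac{(M\dot b)_{i+1}-(M\dot b)_i}\delta+O(|\dot y_i|)+\cR,
\end{equation}
where
\[
\omega_i=\frac{A(b_i,T_z+y_i)}{\sA}\,\frac{\delta}{\kappa\bar h_i}.
\]
Put $\omega_0=\omega_1$ and $\omega_N=\omega_{N-1}$. By \eqref{eq:h}, \eqref{eq:X} and \eqref{eq:dh},
\[
\omega=n/\kappa+O(\delta^{1/4}),\qquad |(\nabla\omega)_j|\le C\big(1+|v_j^-|+|v_j^+|\big).
\]
Consequently $\nabla(\omega Y)=(n/\kappa)u+\cR$. By Proposition \ref{prop:err}, also $\nabla(\kappa X)=\kappa u+\cR$.

Pair \eqref{eq:Ydot} with $Y$ and sum by parts, using $Y_0=Y_N=0$:
\[
\frac12\frac d{dt}\|Y\|^2=-\langle\nabla(\omega Y),\dot y\rangle+\langle\nabla(\kappa X\,\omega Y),M\dot b\rangle+\mathcal E.
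\]
The discrete product rule gives
\[
|\nabla(\kappa X\,\omega Y)_j|\le C\big(|u_j|+|\cR_j|\big)\sum_\pm\big(|X_j^\pm|+|Y_j^\pm|\big).
\]
The product of the last sum with $M\dot b$ is of type $\cR$. So the second inner product is $\mathcal E$, and \eqref{eq:err} yields
\begin{equation}\label{eq:en2}
\frac12\frac d{dt}\|Y\|^2=-\langle\sA n^2u,3\Lambda\xi-Mq\rangle+\mathcal E.
\end{equation}

\emph{Step 3: conclusion.} The function $\lambda=n\sqrt{\sA}$ is bounded above and below and uniformly Lipschitz in $z$. The form $Q$ couples only indices at a bounded distance from each other. So the main terms of \eqref{eq:en1} and \eqref{eq:en2} add up to $-Q(\lambda u,\lambda v)+O(\delta\cD^2)$. By Lemma \ref{lem:Q},
\[
\frac d{dt}\cN^2+c\,\cD^2\le C\cS(\cD+\cS).
\]
Recall that $\cS=\cN+\delta\Gamma+\delta^{1/4}\cD$. For small $\delta$, Young's inequality gives
\[
\frac d{dt}\cN^2+\frac c2\cD^2\le C(\cN^2+\delta^2\Gamma^2).
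\]
Gr\"onwall's inequality and Lemma \ref{lem:n} give \eqref{eq:stab} on the maximal interval, with $C$ independent of that interval. For large $N$ this makes \eqref{eq:boot} strict. Since $\theta$ stays in a compact subset of $\Theta$, the interval is all of $[0,t_*]$.
\end{proof}

\subsection{Flows without diffusion}\label{sec:transport}
In the transport case, \eqref{eq:scheme} reads $w=-\Pi\,\Phi_f(f)$, where $\Pi$ is the $L^2(\rho)$ projection onto the functions that are affine on each cell. We set $n(t,\cdot)=n_0$.

\begin{proposition}\label{prop:transport}
In the transport case and for large $N$, the solution of \eqref{eq:scheme}, \eqref{eq:init} exists in $\Theta$ on $[0,t_*]$. For $0<i<N$ it satisfies
\[
|b_i(t)-b_i(0)|+\|e\|_\infty\le C\delta^2,\qquad \|e_z\|_\infty\le C\delta,\qquad c\delta\le a_i\le C\delta.
\]
\end{proposition}

\begin{proof}
Initially $c\delta\le h_j\le C\delta$ and $|h_{j+1}-h_j|\le C\delta^2$. Put $d=\max_i|b_i-b_i(0)|$ and $r_i=a_i/\bar h_i(0)-\kappa(t,b_i(0))$, so that $r_i(0)=O(\delta)$. Consider the maximal interval on which
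\[
d\le\delta^{3/2},\qquad \|e\|_\infty+\|e_z\|_\infty\le\tfrac12\min T_z,\qquad \max_i|r_i|\le\tfrac12\min\kappa.
\]
These bounds confine $\theta$ to a compact subset of $\Theta$. The function $g=-\Phi_f(f)$ is continuous and has bounded derivatives on each cell. Its second derivative $-\Phi_f''(f)s_j^2$ changes by $O(\delta)$ from one cell to the next. On $I_j$ we have $\Pi(z-z_j)^2=h_j^2/12+O(\delta^3)$, so
\[
w_j^\pm=g(z_j^\pm)-\tfrac1{12}h_j^2\,g_{zz}(z_j)+O(\delta^3).
\]
By \eqref{eq:kin}, $|\dot b_i|\le C(d+\delta^2)$, and hence $d\le C\delta^2$. Also $\|e_t\|_\infty\le C(\|e\|_\infty+\delta^2)$, so $\|e\|_\infty\le C\delta^2$. Taking difference quotients over the cells gives $\|e_z\|_\infty\le C\delta$.

Finally, $\dot s_j=-\Phi_f'(f(z_j))s_j+O(\delta^2)$. Therefore, with coefficients at $b_i(0)$,
\[
\dot a_i=-\Phi_T'(T)a_i-\Phi_T''(T)T_z^2\,\bar h_i(0)+O(\delta^2).
\]
Since $\kappa_t=-\Phi_T'(T)\kappa-\Phi_T''(T)T_z^2$, we get $|\dot r_i|\le C(|r_i|+\delta)$ and $|r_i|\le C\delta$. All three provisional bounds are thus strict for large $N$, and the interval is $[0,t_*]$.
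\end{proof}

Without diffusion, the truncation error can also be bounded with no reference to the mesh. The next statement is independent of the rest of the paper, and it allows a Gaussian reference density.

\begin{proposition}\label{prop:free}
Let $U=0$ and $\ell=\|V''\|_\infty+2\|W''\|_\infty<\infty$. Let $\rho$ be a positive density with finite second moment on any interval. Suppose that the solution $T\in C^1([0,t_*];L^2(\rho))$ is smooth and $|T_{tzz}|\le KT_{zz}$ with $K>0$. Then, for any positions of the biases,
\[
\|(1-\Pi)T_t\|_\rho\le K\|(1-\Pi)T\|_\rho\le K\|e\|_\rho.
\]
Every solution of \eqref{eq:scheme} satisfies $\|e(t)\|_\rho\le \exp((K+\ell)t)\,\|e(0)\|_\rho$ as long as it exists.
\end{proposition}

\begin{proof}
We use a classical inequality of Chebyshev type: if $g_1,g_2\in L^2(\rho)$ are convex on a cell, then $\int g_2\,(1-\Pi)g_1\,\rho\,dz\ge0$ over that cell. Indeed, $(1-\Pi)g_1$ is convex and orthogonal to affine functions. So it is zero or has the sign pattern $+,-,+$. Subtracting from $g_2$ its chord through the two points of sign change leaves the integral unchanged and makes the integrand nonnegative.

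Taking $g_{1,2}=KT\pm T_t$ and summing over the cells gives the first inequality. The second holds because $\Pi f=f$. The last claim follows from $e_t=-\Pi(\Phi_f(f)-\Phi_T(T))-(1-\Pi)T_t$ and Gr\"onwall's inequality.
\end{proof}

\subsection{Convergence of the neural projected dynamics}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, in the diffusive or the transport case. There are $N_0$ and $c,C>0$, depending only on $\mathcal F,\rho,T,n_0,t_*$, such that for $N\ge N_0$ the scheme \eqref{eq:scheme}, \eqref{eq:init} has a unique solution in $\Theta$ on $[0,t_*]$. The following statements hold for all $t\in[0,t_*]$.
\begin{enumerate}
\item[(i)] The gaps $h_1,\dots,h_N$ and the weights $a_1,\dots,a_{N-1}$ lie in $[c/N,C/N]$.
\item[(ii)] The error satisfies
\[
cN^{-2}\le\mathcal W_2(p_N,p)=\|f-T\|_\rho\le CN^{-2},\qquad \|f_z-T_z\|_\infty\le CN^{-1}.
\]
The lower bound on $\|f-T\|_\rho$ holds for every network of the form \eqref{eq:net}.
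\item[(iii)] Let $n$ solve \eqref{eq:n} in the diffusive case, and let $n=n_0$ in the transport case. Then
\[
\max_i\Big|\int_0^{b_i(t)}n(t,z)\,dz-\frac iN\Big|\le CN^{-1},\qquad \max_j\big|Nh_j\,n(t,z_j)-1\big|\le CN^{-1/2}.
\]
\item[(iv)] In the diffusive case, $\|p_N-p\|_\infty\le CN^{-1}$. With norms in $L^2((0,t_*)\times Z)$,
\[
c\|\beta\|_{L^2}N^{-1}-CN^{-2}\le\|f_t-T_t\|_{L^2}\le CN^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound in (ii).} On $I_j$ let $\phi=(z-b_{j-1})^2(b_j-z)^2$. Then $\int_{I_j}(T-f)\phi''=\int_{I_j}\kappa\phi\ge ch_j^5$, while $\int_{I_j}(\phi'')^2=\frac45h_j^5$. The Cauchy--Schwarz and Jensen inequalities give $\|f-T\|_\rho^2\ge c\sum_jh_j^5\ge cN^{-4}$.

In the transport case, the remaining claims follow from Proposition \ref{prop:transport}. We turn to the diffusive case.

\emph{Step 2: consequences of stability.} Proposition \ref{prop:stab} gives existence, and \eqref{eq:h}--\eqref{eq:a} give (i). Statement (iii) follows from \eqref{eq:h}, from $\|\eta\|\le C\delta$, and from $\int_0^{b_i}n-i\delta=\delta\sum_{j\le i}\eta_j$. By \eqref{eq:X}, $\|e_z\|_\infty\le\max|y_j|+C\delta\le C\delta$. The density bound follows, because $p_N(f)=\rho/f_z$, $p(T)=\rho/T_z$, and $p$ is Lipschitz.

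The upper velocity bound follows from $\|e_t\|_\rho\le C\cS$ and \eqref{eq:stab}. For the lower bound, note that an affine function with increment $d$ on an interval of length $h$ has squared $L^2$ norm at least $hd^2/12$. Apply this to $w-\cI(T_t)=e_t+O(\delta^2)$, whose increments are given by \eqref{eq:inc}. We find
\[
\|e_t\|_{L^2(Z)}\ge c\delta\|\beta\|_{L^2(Z)}-C\delta(\cD+\cS).
\]
Taking $L^2$ norms in time and using \eqref{eq:stab} completes (iv).

\emph{Step 3: the second-order bound.} Let $\vartheta=f-\cI T$, so that $\vartheta_z=y_j$ on $I_j$ and $\|\vartheta\|_\infty\le C\|y\|$. This function is a continuous tangent vector. Test \eqref{eq:weak} and \eqref{eq:lag} with it and subtract:
\begin{equation}\label{eq:gal}
\begin{split}
\frac12\frac d{dt}\|\vartheta\|_\rho^2+\int_Z\big(L_s(z,f_z)-L_s(z,T_z)\big)\vartheta_z\,dz
={}&-\int_Z\big(\Phi_f(f)-\Phi_T(T)\big)\vartheta\rho\,dz\\
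&-\int_Z\partial_t(\cI T-T)\,\vartheta\rho\,dz.
\end{split}
\end{equation}
On $I_j$, the function $\hat s_j-T_z$ is $O(\delta)$ and has mean zero. Hence $\int_{I_j}(L_s(z,\hat s_j)-L_s(z,T_z))\,dz=O(\delta^3)$. Since $L_{ss}\ge c$ on the range of the slopes, the integral on the left of \eqref{eq:gal} is at least $c\|y\|^2-C\delta^2\|y\|$. The first term on the right is at most $C(\|\vartheta\|_\rho^2+\delta^4)$.

For the last term, write
\[
\partial_t(\cI T-T)=\cI(T_t)-T_t+\sum_{i=1}^{N-1}\dot b_i\psi_i,\qquad \psi_i=\big(T_z(b_i)-(\cI T)_z\big)\varphi_i.
\]
Here $\cI(T_t)-T_t=O(\delta^2)$. Each $\psi_i$ is only $O(\delta)$, but its contributions from the two cells nearly cancel. By \eqref{eq:dh},
\[
\int_Z\psi_i\,dz=\tfrac14\kappa\,(h_i^2-h_{i+1}^2)+O(\delta^3)=O\big(\delta^3(1+|v_i|)\big).
\]
Comparing $\vartheta\rho$ with its value at $b_i$, we obtain
\[
\Big|\int_Z\psi_i\vartheta\rho\,dz\Big|\le C\delta^3\big((1+|v_i|)\|y\|+|y_i|+|y_{i+1}|\big).
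\]
Since $\|v\|\le2\|\eta\|/\delta\le C$, the last term of \eqref{eq:gal} is at most $C\delta^2(1+\|\dot b\|)\|y\|$. Young's inequality now gives
\[
\frac d{dt}\|\vartheta\|_\rho^2\le C\|\vartheta\|_\rho^2+C\delta^4\big(1+\|\dot b\|^2\big).
\]
By \eqref{eq:err} and \eqref{eq:stab}, $\int_0^{t_*}\|\dot b\|^2dt\le C$. As $\vartheta(0)=0$, Gr\"onwall's inequality yields $\|\vartheta\|_\rho\le C\delta^2$. Finally, $\|\cI T-T\|_\infty\le C\delta^2$ by (i).
\end{proof}

\begin{remark}
Suppose the nodes are the quantiles of a smooth positive density $n$. Then the interpolation error $\int L_{ss}(z,T_z)|(\cI T-T)_z|^2dz$ is asymptotic to $\frac1{12N^2}\int m^3n^{-2}dz$. By H\"older's inequality this is smallest for $n\propto m$, which is exactly when $\beta=0$. So at each time the scheme drives the biases toward the distribution that is optimal for this error.
\end{remark}

\section{Examples}\label{sec:5}

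By Proposition \ref{prop:ref}, Theorem \ref{thm:main} applies to every smooth positive solution of the following equations on $[0,1]$. A smooth interaction term may be added without changing the formulas for $A$ and $m$.

\begin{example}[Fokker--Planck equation]
For $U(p)=p\log p$ we have $A=s^{-2}$ and $m=\rho^{1/3}(T_{zz}/T_z)^{2/3}$. Take in particular $V(x)=x$, $W=0$, $\rho=1$, and the stationary solution $p\propto e^{-x}$. Then $T_{zz}=T_z^2$, and $m=T_z^{2/3}$ is not constant. The exact velocity is zero, so it has no projection error. Yet $\beta\not\equiv0$ for equally spaced initial biases. By Theorem \ref{thm:main}, the velocity of the scheme is of exact order $N^{-1}$, while the map stays within $O(N^{-2})$ of $T$.
\end{example}

\begin{example}[Porous medium equation]
For $U(p)=p^\nu/(\nu-1)$ with $\nu>1$, we have $A=\nu\rho^{\nu-1}s^{-\nu-1}$ and $m=(\nu\rho^\nu T_z^{-\nu-1}T_{zz}^2)^{1/3}$. The same formulas hold for fast diffusion, $0<\nu<1$.
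\end{example}

\section{Discussion}\label{sec:6}

We have shown that the neural projected scheme with moving weights and biases converges at the best order that its network class permits, and we have identified the limiting motion of the biases. Neither a penalty nor a pseudoinverse is needed.

Like the consistency theorem of \cite{Z}, Theorem \ref{thm:main} concerns continuous time and exact integrals. It requires a bounded latent interval, a smooth positive solution and a smooth kernel. It therefore does not cover diffusion with a Gaussian reference density, Barenblatt profiles, or the logarithmic Keller--Segel kernel. Its constants depend on $t_*$ and on the reference density, hence on $K$ in Proposition \ref{prop:ref}. If the reference density is prescribed and $T$ loses convexity, a network can follow $T$ only by passing through a singular point of $G_{\mathrm W}$. How to continue the unregularized dynamics through such points is left open.

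\end{document}
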